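# Bi-Lipschitz equilibria in bilateral bargaining games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-double auction between one buyer and one seller has a continuum of strictly increasing equilibria. The analysis of gradient learning in this game assumes that bid functions and their inverses are Lipschitz. We ask how many equilibria survive this assumption when traders are risk-neutral and have independent private values. With uniform priors and $k=1/2$, exactly one does, up to bids that never trade: the Chatterjee–Samuelson linear equilibrium. It is even the only equilibrium with trade, pure or mixed, whose bids and asks have bounded densities on the range of trading prices. For every other $k\in(0,1)$ uniqueness fails, and the number of bi-Lipschitz equilibria tends to infinity as $k$ approaches 0 or 1. Existence is fragile too. For $k=1/2$, an open set of priors with the uniform prior on its boundary admits no equilibrium with trade and bounded densities. Both results for $k=1/2$ come from a cubic Lyapunov function for the first-order conditions.

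*Keywords:* Double auctions, Equilibrium selection, Equilibrium learning

## 1. Introduction

The $k$-double auction is the basic model of trade under two-sided private information. A buyer names a bid $b$ and a seller an ask $s$, and they trade at the price $kb+(1-k)s$ if $b\ge s$. The case $k=1/2$ is the *average mechanism*. For uniform priors, Chatterjee and Samuelson (1983) found an equilibrium in linear strategies, which has become the standard prediction. It is, however, one member of a two-parameter family of differentiable equilibria, and there are step-function equilibria as well (Satterthwaite and Williams, 1989; Leininger et al., 1989).

### 1.1. Regularity of Bid Functions

Bichler et al. (2023) observe that Neural Pseudogradient Ascent (NPGA), started from truthful bidding, finds the linear equilibrium and passes over the rest of this family. They prove local convergence within the class of linear strategies. Their Assumption 1 requires bid functions to be strictly increasing and Lipschitz, with Lipschitz inverses, and they regard it as mild.

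The assumption is natural for gradient methods. A Lipschitz inverse means that the opponent faces a bounded density of offers, and hence a bounded payoff gradient. But the first-order conditions are singular at the lowest and highest trading prices, so a differentiable equilibrium need not have this property. How many equilibria do?

### 1.2. Contributions

We give three answers for risk-neutral traders with independent private values on $[0,1]$. Throughout, we count equilibria with trade and ignore bids that never trade.

First, in the average mechanism with uniform priors, the assumption leaves only the linear equilibrium (Theorem 1). Every other equilibrium has an atom or a power-law pile-up of offers at an extreme price. So the linear equilibrium is characterized by regularity alone, without appeal to symmetry, efficiency or a functional form.

Second, this holds for no other weight. With uniform priors and $k\in(0,1)\setminus\{1/2\}$, there are at least
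$$2\left\lceil\sqrt{1+\tfrac{2}{k(1-k)}}\right\rceil-6\ \ge\ 2$$
bi-Lipschitz equilibria (Theorem 2).

Third, the assumption can exclude every equilibrium. For small perturbations of the uniform priors in the average mechanism, we identify an explicit linear functional of the perturbation. If it is negative, no equilibrium has bounded densities. If it is positive, at least two are bi-Lipschitz (Theorem 3).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 states the results and their consequences for learning, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Related Literature

### 2.1. Bilateral Trade

The first-order conditions are due to Chatterjee and Samuelson (1983). The closest earlier works are Satterthwaite and Williams (1989) and Leininger et al. (1989), who obtain the continuum of differentiable equilibria as solution curves of these conditions. Our Lemma 1, and the continuation and verification steps of Lemma 3, are versions of their analysis. We include proofs because we assume neither pure nor differentiable strategies.

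Myerson and Satterthwaite (1983) distinguish the linear equilibrium of the average mechanism by welfare: it attains the second-best gains from trade. Satterthwaite and Williams (1989) show that for generic priors their equilibria are ex-ante inefficient. Theorems 1 and 3 are counterparts of these results for regularity. Radner and Schotter (1989) find approximately linear bidding in the laboratory. Bid densities also matter empirically, since Li and Liu (2026) use them to estimate value distributions. To our knowledge, the identity of Section 3.3 and Theorems 1–3 are new.

### 2.2. Equilibrium Learning

Reeves and Wellman (2004) reach the linear equilibrium by iterated best response from truthful bidding. Bichler et al. (2024) show that the variational inequality of the symmetric first-price auction has a unique solution among bid functions with slopes bounded away from zero. Our Corollary 1 uses the same kind of class in a game with a continuum of increasing equilibria. The shooting method and the Sturm comparison that we use to count equilibria are classical tools.

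## 3. Economic Model

### 3.1. Preliminaries

Fix $k\in(0,1)$. The buyer's value $v$ and the seller's cost $c$ are independent, with distribution functions $F_B,F_S$ and positive Lipschitz densities $f_B,f_S$ on $[0,1]$. Utilities are quasi-linear, offers are non-negative, and strategies may be mixed. An *equilibrium* is a Bayes-Nash equilibrium in which trade has positive probability. Put
$$x(p)=\Pr(\text{ask}\le p),\qquad y(p)=\Pr(\text{bid}\ge p),$$
$$p_-=\inf\{p:x(p)>0\},\qquad p_+=\sup\{p:y(p)>0\}.$$
We call $[p_-,p_+]$ the *price range*. Two equilibria are identified if they have the same price range and the same $x,y$ on it.

**Definition 1.** An equilibrium is *atomless* if neither bids nor asks have an atom in the price range. It has *bounded densities* if, in addition, $x$ and $y$ are Lipschitz there. It is *bi-Lipschitz* if, in addition, their inverses are Lipschitz.

For uniform priors, the *linear equilibrium* is
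$$p_-=\tfrac{1-k}{2},\quad p_+=\tfrac{2-k}{2},\quad x=(2-k)(p-p_-),\quad y=(1+k)(p_+-p).$$

### 3.2. Equilibrium Analysis

On the price range, define
$$V=F_B^{-1}(1-y),\qquad C=F_S^{-1}(x),\qquad u=V-p,\qquad w=p-C.$$
A *trajectory* is a continuous pair $(x,y)$ on an interval $[p_-,p_+]$ with $0<p_-<p_+<1$, such that $x,y,u,w>0$ in the interior and
$$x'=\frac{kx}{u},\qquad y'=-\frac{(1-k)y}{w},\qquad x=u=0\text{ at }p_-,\qquad y=w=0\text{ at }p_+.\tag{1}$$

**Lemma 1.** *Every atomless equilibrium is a trajectory, and $V,C$ are the inverse bid functions of the types that trade.*

The behavior at the two ends is governed by
$$\sigma_B(p)=\frac{(1-k)(1-F_B(p))}{p\,f_B(p)},\qquad \sigma_S(p)=\frac{kF_S(p)}{(1-p)f_S(p)}.$$

**Lemma 2.** *Every trajectory has $\sigma_B(p_-)\ge1$ and $\sigma_S(p_+)\ge1$. With limits in $(0,\infty]$,*
$$\lim_{t\downarrow0}\frac{\log x(p_-+t)}{\log t}=\frac{k}{\sigma_B(p_-)-1},\qquad \lim_{t\downarrow0}\frac{\log y(p_+-t)}{\log t}=\frac{1-k}{\sigma_S(p_+)-1}.$$
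*Bounded densities therefore require $\sigma_B(p_-)\le1+k$ and $\sigma_S(p_+)\le2-k$. The trajectory is bi-Lipschitz if and only if both hold with equality.*

Call the priors *regular* if each of $\sigma_B-1$ and $\sigma_S-1$ has exactly one zero in $(0,1)$. This includes the priors
$$f_B=1+\varepsilon\varphi,\qquad f_S=1+\varepsilon\psi\tag{2}$$
for Lipschitz $\varphi,\psi$ with integral zero and small $\varepsilon\ge0$.

**Lemma 3.** *Let the priors be regular and let $\sigma_B(p_-)=1+k$. There is a family of trajectories, indexed by $\lambda>0$, with left end $p_-$ and $x'(p_-)=\lambda$. Each is an equilibrium when the non-trading types bid truthfully.*

*The endpoint $p_+$ is continuous in $\lambda$. So are $x,y,x'$ in the uniform norm, as functions of $p-p_-$ held constant beyond $p_+$. For the priors (2), continuity is joint in $(\lambda,\varepsilon)$, and $(\lambda,\varepsilon)=(2-k,0)$ gives the linear equilibrium.*

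The proofs are in Appendix A. By Lemma 1, an equilibrium satisfying Assumption 1 of Bichler et al. (2023) is bi-Lipschitz. Conversely, the bi-Lipschitz equilibria supplied by Lemma 3 satisfy that assumption on the whole type space.

### 3.3. A Cubic Identity for the Average Mechanism

Let $k=1/2$. The quantities $A=x-3u$ and $B=y-3w$ vanish on the linear equilibrium. Define
$$W=3\frac wuA^2-5AB+3\frac uwB^2\ \ge\ \frac12\Big(\frac wuA^2+\frac uwB^2\Big).\tag{3}$$
With $P=x+w$ and $Q=y+u$, define the cubic form
$$\begin{aligned}E(x,y,u,w)={}&x^3+3x^2w-y^3-3y^2u+2uw\big(5(P-Q)+8(x-y)\big)\\&+\tfrac14(P-Q)(3P^2-28PQ+3Q^2).\end{aligned}$$
Write $E_u,E_w$ for its partial derivatives. Finally, put
$$J(x,u)=\tfrac14(x-3u)(7x^2-10xu+u^2).$$

**Proposition 1.** *Let $k=1/2$. For a trajectory, let $J_+=J(x,u)$ at $p_+$ and $J_-=J(y,w)$ at $p_-$. Then*
$$\int_{p_-}^{p_+}W\,dp=J_++J_-+\int E_u\,(f_B(V)-1)\,dV-\int E_w\,(f_S(C)-1)\,dC.\tag{4}$$

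For uniform priors the identity comes from $E'=W$, so that $E$ increases along every nonlinear trajectory. The calculation is in Appendix B.

## 4. Results

### 4.1. Uniform Priors and the Average Mechanism

**Theorem 1.** *Let $k=1/2$ and let the priors be uniform. Every atomless equilibrium other than the linear one has $p_-<1/4$ or $p_+>3/4$. For some $\gamma<1$ and all small $t>0$, it satisfies $x(p_-+t)\ge t^\gamma$ in the first case and $y(p_+-t)\ge t^\gamma$ in the second. In particular, the linear equilibrium is the only equilibrium with bounded densities.*

*Proof.* Here $u=1-p-y$ and $w=p-x$, so (4) becomes
$$\int_{p_-}^{p_+}W\,dp=j(p_+)+j(1-p_-),\qquad j(p)=\tfrac14(4p-3)(18p^2-12p+1).$$
If $W\equiv0$, then $A=B=0$. This gives $x=\frac32(p-\frac14)$ and $y=\frac32(\frac34-p)$, the linear equilibrium. For every other trajectory the integral is positive.

Since $\sigma_B(p)=\frac{1-p}{2p}$ and $\sigma_S(p)=\frac{p}{2(1-p)}$, Lemma 2 gives $p_+\ge2/3$ and $1-p_-\ge2/3$. On $[2/3,1]$, the function $j$ has the sign of $4p-3$. Hence $p_-<1/4$ or $p_+>3/4$, that is, $\sigma_B(p_-)>3/2$ or $\sigma_S(p_+)>3/2$. The corresponding exponent in Lemma 2 is less than 1. ∎

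### 4.2. Uniform Priors and Other Weights

**Theorem 2.** *Let the priors be uniform, let $k\in(0,1)\setminus\{1/2\}$, and put $\nu=\sqrt{1+2/(k(1-k))}>3$. There are at least $2\lceil\nu\rceil-6$ bi-Lipschitz equilibria. All have the same price range as the linear one.*

Together with Theorem 1, this shows that for uniform priors and $k\in(0,1)$, the bi-Lipschitz equilibrium is unique if and only if $k=1/2$. The proof, in Appendix C, counts how often the density of asks crosses its value in the linear equilibrium.

### 4.3. Priors Close to Uniform

For the priors (2), put $g(\tau)=\varphi\big(\frac{1+3\tau}{4}\big)+\psi\big(\frac{3-3\tau}{4}\big)$ and
$$L=g(0)-3\int_0^1(10\tau^2-12\tau+3)\,g(\tau)\,d\tau.$$
If $g\in C^3$, integration by parts gives $L=-\frac12\int_0^1\tau^2(1-\tau)^3g'''(\tau)\,d\tau$.

**Theorem 3.** *Let $k=1/2$ and let the priors be given by (2).*

*(a) If $L<0$, there is $\varepsilon_0>0$ such that no equilibrium has bounded densities when $0<\varepsilon<\varepsilon_0$. This remains true if $\varphi,\psi$ are changed by less than $\varepsilon_0$ in the uniform norm.*

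*(b) If $L>0$, there are at least two bi-Lipschitz equilibria for all small $\varepsilon>0$. Every bi-Lipschitz equilibrium satisfies $\int W\,dp=\frac{51}{128}L\varepsilon+o(\varepsilon)$.*

For example, let both traders have the density
$$f(t)=1+\varepsilon\big((2t-1)^4-\tfrac15\big).$$
Then $L=-27/140$. For small $\varepsilon>0$, Lemma 3 gives a continuum of strictly increasing equilibria, yet no equilibrium satisfies Assumption 1 of Bichler et al. (2023).

Since $A=u(2x'-3)$ and $B=w(-2y'-3)$, the integral of $W$ is a weighted squared distance between the densities of offers and their linear values. In case (b), a change of order $\varepsilon$ in the priors therefore moves the bi-Lipschitz equilibria by order $\sqrt\varepsilon$. The proof is in Appendix D.

### 4.4. Consequences for Learning

For $0<m\le M$, let $\Sigma_{m,M}$ be the set of pure profiles whose two bid functions take values in $[0,M]$ and satisfy $\beta(t')-\beta(t)\ge m(t'-t)$ for $t'>t$. The *utility loss* of a profile is the supremum of the ex-ante gains from unrestricted unilateral deviations.

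**Corollary 1.** *Let $k=1/2$ and fix $m,M$.*

*(a) With uniform priors, every sequence in $\Sigma_{m,M}$ whose utility loss tends to zero converges to the linear equilibrium at all $v\in(1/4,1)$ and $c\in(0,3/4)$.*

*(b) With the priors of Theorem 3(a), the utility loss is bounded away from zero on $\Sigma_{m,M}$.*

*Proof.* Take a sequence with vanishing loss. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to a profile in $\Sigma_{m,M}$. The limit has bounded densities of offers, so ties have probability zero, also against any fixed deviation. By dominated convergence, neither trader can gain by deviating from the limit.

The buyer bids above $m/2$ with positive probability, so sellers with $c<m/2$ can earn a positive payoff. Trade therefore occurs, and the limit is an equilibrium with bounded densities. Apply Theorem 1 for (a) and Theorem 3(a) for (b). ∎

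The corollary holds for every algorithm, parametrization and initialization that keeps its iterates in $\Sigma_{m,M}$. It does not assert that NPGA does so, or that its loss vanishes.

## 5. Conclusions

Bi-Lipschitz bidding is a strong restriction in bilateral trade. With uniform priors, it selects the linear equilibrium exactly when the traders split the difference. In that mechanism, an arbitrarily small change in the priors can leave nothing to select. A proof of convergence to exact equilibrium for general priors must therefore allow slopes that approach zero.

We do not know whether the count in Theorem 2 is exact. Theorem 3 leaves open the case $L=0$ and priors far from uniform.

## Appendix A. First-Order Conditions and Their Solutions

Throughout the appendices, $t=p-p_-$. When an argument is given for one trader, the other is symmetric.

### A.1. Proof of Lemma 1

The buyer's interim utility is
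$$U(v,b)=(v-b)x(b)+(1-k)\int_0^bx(s)\,ds.$$
In equilibrium, almost every type almost surely uses an optimal bid.

*Boundary values.* Trade and the absence of atoms give $p_-<p_+$ and $x(p_-)=y(p_+)=0$. If $b>\max(v,p_-)$, then
$$U(v,b)-U(v,v)\le-k(b-v)x(b)<0.$$
So $p_+\le1$, and types $v\le p_-$ bid at most $p_-$. Types $v>p_-$ can earn a positive payoff, so they bid above $p_-$. Thus $V(p_-)=p_-$, and likewise $C(p_+)=p_+$.

*No gaps.* Suppose that $x$ is constant on a nondegenerate interval $[q,r]$ in the price range. Every buyer strictly prefers $q$ to each bid in $(q,r]$, so $y$ is constant there too. The converse is symmetric. Take a maximal such interval. By the definition of $p_\pm$, it lies in $(p_-,p_+)$. By maximality, there are optimal bids decreasing to $r$. By continuity, $r$ is optimal for some type, although $q$ is strictly better. Hence $x$ and $y$ are strictly monotone.

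It follows that $U$ has strictly increasing differences for bids in the price range, so optimal bids there are monotone in the type. Almost every $v>p_-$ therefore bids $V^{-1}(v)$. By continuity, $p$ is optimal for $V(p)$ throughout the range.

*Differentiability.* For interior prices $p<q$, optimality gives
$$(V(p)-q)\,(x(q)-x(p))\ \le\ (q-p)x(p)-(1-k)\int_p^qx\ \le\ (V(q)-q)\,(x(q)-x(p)).$$
As $p$ and $q$ approach a common point, the middle term divided by $q-p$ tends to $kx>0$. The right inequality gives $u>0$, and the two together give $x'=kx/u$.

Finally, $w\le p$ gives $-(\log y)'\ge(1-k)/p$. As $y$ is bounded, $p_->0$. Likewise $p_+<1$. ∎

### A.2. Proof of Lemma 2

As $t\downarrow0$,
$$V'=\frac{(1-k)y}{w f_B(V)}\to\sigma_B(p_-).$$
Thus $u/t\to\sigma_B(p_-)-1$, which must be non-negative. The exponent follows from $t(\log x)'=kt/u$ and l'Hôpital's rule. A Lipschitz $x$ has exponent at least 1, and a bi-Lipschitz $x$ has exponent 1.

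Conversely, let $\sigma_B(p_-)=1+k$. Then $x=O(t^{1/2})$, so $V'=1+k+O(t^{1/2})$ and $u=kt+O(t^{3/2})$. Hence $(\log(x/t))'=O(t^{-1/2})$ is integrable, and $x'=kx/u$ has a finite positive limit at $p_-$. So does $-y'$. The same argument at $p_+$ completes the proof. ∎

### A.3. Proof of Lemma 3

*Starting the solution.* Let $z\in C[0,T]$ satisfy $|z-\lambda|\le\lambda/2$. Put $x=tz(t)$, which determines $w$. Put
$$y=(1-F_B(p_-))\exp\Big(-(1-k)\int_0^t\frac{dr}{w}\Big),$$
which determines $u$. Since $\sigma_B(p_-)=1+k$, we have $u=kt+O(t^2)$. Changing $z$ by $\delta$ in the uniform norm changes $u$ by $O(\delta t^2)$. Therefore the map
$$z\ \mapsto\ \lambda\exp\int_0^t\Big(\frac{k}{u}-\frac1r\Big)dr\tag{A.1}$$
takes values $\lambda+O(T)$ and has Lipschitz constant $O(T)$. For small $T$ it is a contraction, locally uniformly in the parameters. Its fixed point solves (1) near $p_-$, and $x,y,x'$ depend continuously on the parameters. For uniform priors and $\lambda=2-k$, the fixed point is constant.

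*Continuation.* Continue the solution while $x,y,u,w>0$, up to a maximal price $p_+$. Limits at $p_+$ exist by monotonicity, and $p_+<1$ because $(\log x)'\ge k/(1-p)$.

Suppose $w(p_+)>0$. Then $y(p_+)>0$ and $u$ is Lipschitz near $p_+$. If $u(p_+)=0$, the integral of $k/u$ diverges and $x$ is unbounded. Otherwise the solution extends. Both are impossible, so $w(p_+)=0$.

Suppose $y(p_+)>0$. Then $u'\to+\infty$, so $u(p_+)>0$ and $w$ is Lipschitz near $p_+$. The integral of $1/w$ diverges, which forces $y(p_+)=0$, a contradiction. We have obtained a trajectory.

*Equilibrium.* Below $p_-$ we have $U=0$. On the price range, $\partial_bU=(v-V(b))x'(b)$. For $p_+<b<1$, regularity and Lemma 2 give
$$\partial_bU\le(1-b)f_S(b)(1-\sigma_S(b))\le0,$$
and $U$ decreases for $b>1$. So the prescribed bids are optimal.

*Continuity.* Continuous dependence on compact subintervals makes $p_+$ lower semicontinuous. The function $x(p)(1-p)^k$ is nondecreasing because $u\le1-p$. Its terminal value $F_S(p_+)(1-p_+)^k$ is thus a supremum, and is lower semicontinuous too. By regularity, $F_S(p)(1-p)^k$ is strictly decreasing on the interval $\{\sigma_S\ge1\}$, which contains $p_+$. Hence $p_+$ is also upper semicontinuous.

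Monotonicity now gives uniform convergence of $x$ and $y$. Since $u(p_+)>0$, the same holds for $x'=kx/u$. ∎

## Appendix B. Proof of Proposition 1

Let $D$ be the derivation on functions of $(x,y,u,w)$ given by
$$Dx=\frac{x}{2u},\quad Dy=-\frac{y}{2w},\quad Du=\frac{y}{2w}-1,\quad Dw=1-\frac{x}{2u}.$$
Then $DP=1$, $DQ=-1$ and $D(2uw)=-(x-y)-2(w-u)$. The three parts of $E$ satisfy
$$D(x^3+3x^2w-y^3-3y^2u)=\frac{3x^2w}{u}+\frac{3y^2u}{w}+3x^2+3y^2,$$
$$\begin{aligned}D\big[2uw(5(P-Q)+8(x-y))\big]={}&-13(x-y)^2-31(x-y)(w-u)-10(w-u)^2\\&+20uw+8xw+8yu,\end{aligned}$$
$$D\big[\tfrac14(P-Q)(3P^2-28PQ+3Q^2)\big]=10P^2-31PQ+10Q^2.$$
Their sum is
$$DE=\frac{3x^2w}{u}+\frac{3y^2u}{w}-5xy-3xw-3yu+9uw=W.$$
Along a trajectory, $x'=Dx$ and $y'=Dy$, while
$$u'=Du-(f_B(V)-1)V',\qquad w'=Dw+(f_S(C)-1)C'.$$
Also $E(x,0,u,0)=J(x,u)$ and $E(0,y,0,w)=-J(y,w)$. Integrating $E'$ gives (4). ∎

## Appendix C. Proof of Theorem 2

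By Lemma 2, every bi-Lipschitz equilibrium has the linear price range. We use the trajectories of Lemma 3 with $p_-=(1-k)/2$ and $\lambda\ne2-k$. They satisfy $p_+\ge1/(1+k)>1/2$. Since $x'(p_+)=\sigma_S(p_+)$, such a trajectory is bi-Lipschitz exactly when $x'(p_+)=2-k$.

Put
$$d=x-(2-k)t,\qquad H=k-(2-k)\frac ux=k\Big(1-\frac{2-k}{x'}\Big).$$
Substituting $u=1-p-y$ and $w=p-x$ shows that
$$(2-k)\big((1-k)y-(1+k)w\big)=2d+(1-k)xH.$$
With (1), this gives the linear system
$$d'=\frac{x'}{k}H,\qquad wH'=-\frac{2d}{x}-(1-k)H.\tag{C.1}$$
As $H(p_-)\ne0$, the functions $d$ and $H$ have no common interior zero. So interior zeros of $H$ are simple, and the sign of $d$ alternates along them. Let $Z(\lambda)$ be their number.

### C.1. Separation of Zeros

We claim that consecutive zeros $q<r$ satisfy
$$x(r)>\theta\,x(q),\qquad \theta=1+\tfrac12k(1-k).\tag{C.2}$$
By linearity of (C.1), we may assume $H>0$ between them. Then $d$ increases from $d(q)<0$ to $d(r)>0$. The second equation shows that $H$ cannot exceed $2|d(q)|/((1-k)x(q))$ on $[q,r]$. The first then gives
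$$|d(q)|<d(r)-d(q)\le\frac{2|d(q)|}{k(1-k)}\cdot\frac{x(r)-x(q)}{x(q)},$$
which is (C.2). In particular, $Z$ is finite.

Let $\lambda$ be close to $\lambda_0\neq2-k$. By Lemma 3, its zeros lie close to those of $\lambda_0$ in the closed price range. By (C.2), at most one lies near each, and every interior zero persists. Hence $Z(\lambda)\in\{Z(\lambda_0),Z(\lambda_0)+1\}$, and $Z$ is locally constant unless $\lambda_0$ gives a bi-Lipschitz equilibrium.

Consequently, if $Z$ takes two values differing by $n$ on an interval that avoids $2-k$, then that interval contains at least $n$ parameters of bi-Lipschitz equilibria.

### C.2. Near the Linear Equilibrium, $Z\ge\lceil\nu\rceil-1$

By (C.1), $kd/x=x^{-1}\int H\,dx$ is an average of earlier values of $H$. Thus $H/H(p_-)$ solves a linear Volterra equation. Its coefficients converge as $\lambda\to2-k$, uniformly away from the right end. By Gronwall's inequality, $H/H(p_-)$ converges locally uniformly in $\tau=2t\in[0,1)$ to the continuous solution of
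$$(1-k)\big((1-\tau)h'+h\big)=-\frac{2}{k\tau}\int_0^\tau h,\qquad h(0)=1.$$
Multiplying by $\tau$ and differentiating yields
$$(\tau h')'+\frac{\nu^2}{1-\tau}\,h=0.$$
So $h={}_2F_1(\nu,-\nu;1;\tau)$. This function has a finite limit at 1, and $h'$ grows at most logarithmically there.

Let $n=\lceil\nu\rceil-1<\nu$. The equation with $n$ in place of $\nu$ is solved by $h_n=(1-\tau)P^{(0,1)}_{n-1}(1-2\tau)$, where $P^{(0,1)}_{n-1}$ is a Jacobi polynomial. The zeros of $h_n$ divide $(0,1)$ into $n$ intervals.

Suppose that $h$ has no zero inside one of them, and choose signs so that $h,h_n>0$ there. The function $\Omega=\tau(h'h_n-hh_n')$ satisfies
$$\Omega'=-\frac{(\nu^2-n^2)hh_n}{1-\tau}<0.$$
But $\Omega\le0$ at the left end and $\Omega\ge0$ at the right end, a contradiction. So $h$ has at least $n$ simple zeros in $(0,1)$, and these persist for $\lambda$ near $2-k$.

### C.3. Extreme Values of $\lambda$

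**Claim.** *Suppose that, along a sequence of trajectories, a price $q\ge p_-$ satisfies $\liminf x(p)\ge q$ for every $p>q$. Then, for each $\delta>0$, eventually $H$ has at most one zero in $[q+\delta,p_+)$.*

Indeed, $w(p)\le p-q+o(1)$ for $p>q$, so $(\log y)'=-(1-k)/w$ forces $y(q+\delta)\to0$. At two zeros $r'>r\ge q+\delta$ we would have
$$k\,(x(r')-x(r))=(2-k)(u(r')-u(r))\le(2-k)\,y(r)\to0.$$
This contradicts (C.2), because $x(r)\ge q-o(1)$.

**For large $\lambda$, $Z\le2$.** While $x<p_-$, we have
$$u'=\frac{(1-k)y}{w}-1\le\frac{kp_-+x}{p_--x}.$$
As $x$ increases, $u\le t(kp_-+x)/(p_--x)$. Inserting this in $x'=kx/u$ and integrating gives
$$x\,(1-x/p_-)^{-1-1/k}\ge\lambda t.$$
So the Claim applies with $q=p_-$ as $\lambda\to\infty$.

Fix $\delta>0$ with $(2-k)\delta<p_-/2$. The same inequality gives $d>0$ for $0<t\le\delta$ and large $\lambda$. Since the sign of $d$ alternates along zeros, at most one zero lies there. The Claim allows at most one more.

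**For small $\lambda$, $Z\le3$.** Put $y_0(p)=(1-p_-)(p_-/p)^{1-k}$ and $u_0=1-p-y_0$. The function $u_0$ is strictly concave, with $u_0(p_-)=0$ and $u_0'(p_-)=k$. The expression $(1+k)(1-k)^{1-k}$ equals 1 at $k=0$ and has positive logarithmic derivative on $(0,1)$. Hence $u_0(1/2)<0$, and $u_0$ has a second zero $q<1/2$, with $u_0'(q)<0$.

Since $w\le p$, we have $y\le y_0$ and $u\ge u_0$. Therefore, for $p<q$,
$$x\le\lambda t\exp\int_0^t\Big(\frac k{u_0}-\frac1r\Big)dr.$$
As $\lambda\to0$, it follows that $x'\to0$ and $u\to u_0$ uniformly on each $[p_-,q-\delta]$. Eventually $H$ has no zero there.

We check that the Claim applies at $q$. If not, then along a subsequence $x(p_1)\le q-\eta$ for some $p_1\in(q,1/2)$ and $\eta>0$. Then $w$ is bounded below on $[p_-,p_1]$. So $u$ has a uniform Lipschitz constant $K$ there, and $u(q)\to0$. Integrating $(\log x)'=k/u$ gives
$$x(p)\le\Big(\frac{p-q+o(1)}{p_1-q}\Big)^{k/K}\qquad(q\le p\le p_1).$$
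On a small fixed interval to the right of $q$, we then eventually have
$$u'\le\frac{(1-k)y_0(q)}{q-x}-1\le\tfrac12u_0'(q)<0.$$
This makes $u$ negative, a contradiction.

Choose $\delta$ so that $t$ varies by a factor less than $\theta$ on $[q-\delta,q+\delta]$. By (C.2), a zero with $d>0$ cannot be followed in this window by one with $d<0$. So the window contains at most two zeros, and the Claim allows at most one after it.

### C.4. Counting

By Sections C.1–C.3, at least $\lceil\nu\rceil-3$ bi-Lipschitz equilibria have $\lambda>2-k$, and at least $\lceil\nu\rceil-4$ have $\lambda<2-k$. They are distinct because $x'(p_-)=\lambda$. Adding the linear equilibrium gives $2\lceil\nu\rceil-6$. ∎

## Appendix D. Proof of Theorem 3

### D.1. Expansion of the Identity

Consider trajectories that converge to the linear one, together with their endpoints, as $\varepsilon\to0$. On the linear trajectory, with $\tau=2t$,
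$$u=\tfrac\tau4,\quad w=\tfrac{1-\tau}4,\quad V=\tfrac{1+3\tau}4,\quad C=\tfrac{3\tau}4.$$
Differentiating $E$ and then setting $x=3u$, $y=3w$ gives
$$E_u=-\tfrac{51}2(u^2-6uw+3w^2)=-\tfrac{51}{32}(10\tau^2-12\tau+3).$$
The expression for $-E_w$ is the same with $1-\tau$ in place of $\tau$. By bounded convergence, the last two terms of (4) add up to $\frac{51}{128}\varepsilon(L-g(0))+o(\varepsilon)$.

At $p_+$ we have $x/u=2\sigma_S(p_+)f_S(p_+)$ and $u\to1/4$. Hence
$$J_+=\big(\tfrac{17}{128}+o(1)\big)(2\sigma_S(p_+)-3)+\tfrac{51}{128}\varepsilon\psi(\tfrac34)+o(\varepsilon),$$
and symmetrically for $J_-$. Thus, with coefficients $\kappa_\pm\to17/128$,
$$\int W\,dp=\kappa_-(2\sigma_B(p_-)-3)+\kappa_+(2\sigma_S(p_+)-3)+\tfrac{51}{128}L\varepsilon+o(\varepsilon).\tag{D.1}$$

### D.2. Equilibria with Bounded Densities Converge to the Linear One

Take such equilibria along a sequence $\varepsilon\to0$. By Lemma 2, the ratios $x/u$ at $p_+$ and $y/w$ at $p_-$ lie in $[2-O(\varepsilon),3+O(\varepsilon)]$. The quadratic factor of $J$ is then bounded below by a positive constant, so $J_\pm\le O(\varepsilon)$. The last two terms of (4) are $O(\varepsilon)$. Since $W\ge0$, we obtain $\int W\,dp=O(\varepsilon)$ and $J_\pm=O(\varepsilon)$. In particular, $p_-\to1/4$ and $p_+\to3/4$.

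Pass to a subsequence along which $x,y$ converge pointwise on $(1/4,3/4)$ and $W\to0$ almost everywhere. In the limit, $u=1-p-y$ and $w=p-x$. The integrals of $x/(2u)$ and $y/(2w)$ are at most 1 along the sequence. By Fatou's lemma, almost everywhere in the limit, $u=0$ implies $x=0$, and $w=0$ implies $y=0$. By (3), almost every price therefore falls under one of three cases:

1. $u,w>0$ and $A=B=0$, so that $(x,y)$ has its linear value;
2. $x=u=0$;
3. $y=w=0$.

In cases 1 and 3, $x>0$. If case 2 holds at $q$, then $x=0$ on $(1/4,q)$, so case 2 holds almost everywhere there and $y=1-p$. But $w=p$ on that interval, so (1) passes to the limit and makes $y$ proportional to $p^{-1/2}$. This is impossible. Case 3 is excluded symmetrically. The limit is thus linear, and monotonicity makes the convergence uniform.

### D.3. Non-Existence

Let $L<0$, and suppose that equilibria with bounded densities exist along a sequence $\varepsilon\to0$. By Section D.2, equation (D.1) applies. Its first two terms on the right are non-positive by Lemma 2. So $\int W\,dp<0$ for small $\varepsilon$, which contradicts (3).

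Sections D.1 and D.2 are unchanged if $\varphi,\psi$ vary along the sequence and converge uniformly. This proves (a).

### D.4. Existence

Let $L>0$. We use the trajectories of Lemma 3 with $\sigma_B(p_-)=3/2$, so that $p_-=1/4+O(\varepsilon)$. For $\varepsilon=0$ and $\lambda\in\{1,2\}$, Theorem 1 gives $\sigma_S(p_+)>3/2$. This persists for small $\varepsilon$.

For $\lambda=3/2$, we show that $\int W\,dp=O(\varepsilon^2)$. Insert $z\equiv3/2$ in (A.1). Then $w=p_--t/2+O(\varepsilon t)$, and both $y/w$ and $f_B(V)$ stay within $O(\varepsilon t)$ of their initial values. Hence $u=t/2+O(\varepsilon t^2)$, and the map moves $z$ by $O(\varepsilon)$. Its fixed point is therefore $3/2+O(\varepsilon)$. For $t\le T$ this gives $A=O(\varepsilon t)$ and $B=O(\varepsilon)$, so this segment contributes $O(\varepsilon^2)$.

On the rest of the trajectory, (1) gives
$$(A-3B)'=-\frac{4A}{u}+O(\varepsilon)(x'+|y'|),\qquad B'=\frac{3A}{2u}-\frac{B}{2w}+O(\varepsilon)x'.$$
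The term $-B/(2w)$ can only decrease $|B|$. So $N=|A-3B|+|B|$ satisfies
$$N'\le O(N/u)+O(\varepsilon)(x'+|y'|)$$
almost everywhere. Also $u=t/2+O(N+\varepsilon)$, because $x+w=p+O(\varepsilon)$ and $y+u=1-p+O(\varepsilon)$.

As long as $u\ge T/4$, Gronwall's inequality gives $N=O(\varepsilon)$, and hence $u\ge T/2-O(\varepsilon)$. Both bounds therefore hold up to $p_+$. Multiplying the equation for $B'$ by $2B$ and integrating yields $\int B^2/w\,dp=O(\varepsilon^2)$. Thus $\int W\,dp=O(\varepsilon^2)$.

By Lemma 3, these trajectories converge to the linear one, so (D.1) gives
$$2\sigma_S(p_+)-3=-3L\varepsilon+o(\varepsilon)<0.$$
By the intermediate value theorem, $\sigma_S(p_+)=3/2$ for some $\lambda\in(1,3/2)$ and some $\lambda\in(3/2,2)$. Both are bi-Lipschitz equilibria by Lemmas 2 and 3.

Finally, by Section D.2, equation (D.1) applies to every sequence of bi-Lipschitz equilibria with $\varepsilon\to0$. Its first two terms on the right vanish by Lemma 2. This proves (b). ∎
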